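\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\W}{\mathcal W}
\newcommand{\Sp}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\Cas}{\mathcal C}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Sym}{\operatorname{Sym}}

\title{Instance-Optimal Invariant Tests of Conditional Moment Inequalities
with High-Dimensional Spherical Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies conditional moment inequalities with more conditioning
variables than observations, without smoothness, sparsity or index
restrictions. The outcome takes finitely many values, the vector of
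$d\ge n^{1+\varepsilon}$ conditioning variables lies on a sphere, the joint
density has known positive upper and lower bounds, and tests are invariant to
rotations of the conditioning variables. I show that, up to an error of order
$\sqrt{n/d}$, the rejection probability of every such test is a Lipschitz
function of finitely many scaled moments indexed by trees. A test based on these
moments is valid in finite samples and is optimal at every alternative, up to a
constant factor in the sample size. Its power is governed by a bounded number of
linear indices, each discounted by an explicit factor. For a class of
intersection bounds problems with a reflection symmetry, the optimal rate against
local alternatives is $d^{k/(2k+1)}/\sqrt n$, where the integer $k$ is determined
by the shape of the alternative.
\end{abstract}

\section{Introduction}

Many partially identified models restrict a parameter $\theta$ through
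\begin{equation}\label{null}
E(m(W_i,\theta)|X_i)\ge 0\quad\text{almost surely}.
\end{equation}
Adding variables to $X_i$ can only shrink the identified set, but it makes
violations of (\ref{null}) harder to find. \citet{armstrong} measured this cost
for a fixed number $d$ of conditioning variables. When the conditional mean
touches zero quadratically at finitely many points, his Kolmogorov-Smirnov test
detects alternatives at distance $n^{-2/(d+4)}$. This expression stops tending to
zero once $d$ is of order $\log n$. His analysis also shows that power comes from
a small set of moments, singled out by a balance between drift and variance. Two
questions remain for large $d$. Which moments carry the information? And does
conditioning help at all when the conditional mean cannot be estimated?

In this paper, I answer both questions for $d\ge n^{1+\varepsilon}$ under three
restrictions. The outcome $W_i$ takes finitely many values. The vector $X_i$ lies
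on a sphere, and the joint density of $(W_i,X_i)$ is bounded above and below.
Tests are invariant to rotations of $X_i$, which expresses the absence of prior
information about the directions that matter. The conditional outcome
probabilities are otherwise arbitrary measurable functions of all $d$ variables,
and they may change with $n$.

The answer is stated in terms of the \emph{tree moments}
\[
\tau_T=E\Big[\prod_{a\in T}I(W_a=w_a)\prod_{\{a,b\}\text{ edge of }T}X_a'X_b\Big],
\]
where $T$ is a tree and each vertex $a$ carries a label $w_a$ and an independent
observation. Give a tree with $k$ vertices the weight $\sqrt{n^k/d^{k-1}}$, and
let $\rho_n(P,Q)$ be the largest weighted difference between the tree moments of
$P$ and $Q$, over trees of bounded size. The main result, Theorem \ref{main},
says that under the three restrictions every test $\phi$ satisfies
\[
|E_P\phi-E_Q\phi|\le C\big(\rho_n(P,Q)+\sqrt{n/d}\big).
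\]
Each weighted tree moment can be estimated with bounded variance, so the bound
identifies the statistical distance between any two distributions in the model.

Under the same restrictions, this has three consequences. First, one test is
optimal at every alternative. If any valid invariant test has nontrivial power
against $P$ with $n$ observations, then a minimum distance test based on tree
moments has high power against $P$ with a constant multiple of $n$ observations
(Theorem \ref{opt}). The competing test may be designed with knowledge of $P$.
Second, every distribution is indistinguishable from an index model whose number
of indices is bounded independently of $n$ and $d$ (Corollary \ref{index}). Index
structure is thus a conclusion of the theory. Third, the difficulty of testing
(\ref{null}) is, up to constants, the value of a convex problem in these indices
(Theorem \ref{effective}). This gives sharp orders for the detection of both
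fixed and local alternatives. In particular, a violation can often be detected
although no estimated instrument can locate it.

Section \ref{overview} gives the intuition. Section \ref{mainsec} states the main
result, and Section \ref{inference} constructs the test. Sections \ref{effsec}
and \ref{local} compute its power. Section \ref{discussion} discusses the
restrictions, and Section \ref{conclusion} concludes. The appendix contains the
proofs.

\subsection{Related Literature}

For fixed $d$, tests of (\ref{null}) and their power are studied by
\citet{as}, \citet{clr}, \citet{armstrong,armstrong18}, \citet{ac} and
\citet{chet}. \citet{cck} allow the number of unconditional inequalities to
exceed the sample size. \citet{chenlee} reduce the dimension of the conditioning
variable using the structure of discrete choice models. \citet{jls} obtain valid
bounds from estimated functions of the covariates, with sharpness depending on
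the quality of the estimates.

Some features of a regression can be estimated when the regression function
cannot. \citet{dicker} and \citet{kv} show this for explained variance,
\citet{lee} for optimal policy values in linear models, and \citet{clm} for
functionals of generalized linear models. The estimators below use the device of
these papers and of \citet{robins}: products of independent unbiased estimates
replace powers of one estimate. The closest work is \citet{kv}, whose statistics
correspond to paths and whose error bounds have the same scaling in $n$ and $d$.
Their lower bounds are minimax bounds for one functional. Theorem \ref{main}
applies to every pair of distributions in a nonparametric class. In this respect
it is an analogue, for rotations, of the moment theorem of \citet{valiant} for
permutation invariant properties of discrete distributions.

Trees also describe message passing algorithms and low degree polynomial
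estimators \citep{mw}. The recursion that defines the indices below is related to
the sequential discovery of directions in multi-index models
\citep{troiani,dlb}. \citet{rswy} compare two planted models using low degree
polynomial tests. The bound here covers all invariant tests. Its proof uses an
iterated integration by parts on the rotation group, which parallels the
representation of cumulants on Wiener space in \citet{np}. Rotation invariance
has a precedent in the theory of optimal tests with instrumental variables
\citep{ams}.

\subsection{Notation and Definitions}

The observations $\xi_i=(W_i,X_i)$ are iid. Let
$\Sp=\{x\in\R^d:\|x\|^2=d\}$, let $\sigma$ be the uniform distribution on $\Sp$,
and let $\nu$ be the product of $\sigma$ and the uniform distribution on a finite
set $\W$. Throughout, $\lambda=n/d$. A test is a measurable function $\phi$ of the
sample with values in $[0,1]$. It is \emph{invariant} if its value is unchanged
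when the same orthogonal matrix is applied to every $X_i$. A \emph{rotation} of
$P$ is the law of $(W_i,OX_i)$ for an orthogonal matrix $O$.

For a subspace $V$, $\pr_V$ is the orthogonal projection onto $V$. The operator
$\A_V$ averages a function of $x$ over the orthogonal maps that fix $V$ pointwise.
It is the conditional expectation given $\pr_Vx$ under $\sigma$. If $P$ has
density $h$ with respect to $\nu$, then $P^V$ denotes the distribution with
density $\A_Vh$.

\section{Overview of Results}\label{overview}

Take a scalar moment $Y_i=m(W_i,\theta)$ and let $v=EY_iX_i$. Under the null,
$EY_i(1+tv'X_i)^2\ge0$ for every $t$. When $d/n\to\infty$, the sample analogue of
$v$ is almost entirely noise, so this instrument cannot be estimated. The
inequality can still be checked, because it involves only
\[
EY_1,\qquad EY_1Y_2X_1'X_2,\qquad EY_1Y_2Y_3(X_1'X_2)(X_1'X_3).
\]
These are linear combinations of tree moments with one, two and three vertices.
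The last has a standard error of order $\sqrt{d^2/n^3}$. Conditioning can
therefore help as long as $d$ is of smaller order than $n^{3/2}$.

One can continue with higher powers of $v'X_i$, and with new directions such as
$EY_iX_i(v'X_i)$. Each step produces a larger tree. The analogous statistic for a
connected graph with $k$ vertices and $e$ edges has a standard error of order
$\sqrt{d^e/n^k}$. If the graph has a cycle, then $e\ge k$ and this diverges, which
suggests that only trees matter.

The work lies in proving that no other statistic helps. An invariant test cannot
tell $P$ from a random rotation of $P$, so the task is to compare two mixtures.
Both mixtures may be easy to distinguish from pure noise, and a second moment
calculation relative to pure noise then gives nothing. I connect $P$ and $Q$ by a
path and differentiate the rejection probability along it. The part of the
derivative that is not invariant can be removed by integrating by parts over
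rotations. This leaves a term that involves one more observation and is smaller
by a factor $\sqrt{n/d}$. After finitely many steps the remainder is negligible.
The invariant parts collected along the way are derivatives of cumulants, and the
leading terms of these cumulants are trees. A last step rotates $Q$ so that the
tree moments barely move along the path.

\section{Tree Moments and the Power of Invariant Tests}\label{mainsec}

The following two assumptions are maintained in all results.

\begin{assumption}\label{a1}
$W_i$ takes values in a finite set $\W$ and $X_i\in\Sp$. The distribution of
$(W_i,X_i)$ belongs to the class $\mathcal P_B$ of distributions whose density
with respect to $\nu$ lies in $[1/B,B]$, where $B$ is known.
\end{assumption}

The marginal distribution of $X_i$ is unknown within these bounds. Treatments,
discrete instruments and discrete covariates can be included in $W_i$, and one
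conditions on them by multiplying $m$ by indicators. The setup therefore includes
the bounds of \citet{manski} for a binary outcome, and the hypothesis that a
randomized treatment with a discrete outcome harms no covariate group on average.

\begin{assumption}\label{a2}
For a known $\varepsilon>0$, $d\ge n^{1+\varepsilon}$.
\end{assumption}

Set $L=\lceil1+1/\varepsilon\rceil$, so that
\begin{equation}\label{L}
n\lambda^L\le\lambda.
\end{equation}
Unless stated otherwise, constants depend only on $\varepsilon$, $B$ and $|\W|$.
They do not depend on $m$ or on the number of inequalities.

A tree $T$ has $|T|$ vertices, each labeled by an element of $\W$. With
$\tau_T(P)$ as in the introduction, define
\[
\rho_n(P,Q)=\max_{|T|\le L}\sqrt{n\lambda^{|T|-1}}\,|\tau_T(P)-\tau_T(Q)|.
\]

\begin{theorem}\label{main}
Under Assumption \ref{a2}, there is a constant $C$ such that, for all
$P,Q\in\mathcal P_B$ and every invariant test $\phi$ based on $n$ observations,
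\[
|E_P\phi-E_Q\phi|\le C\big(\rho_n(P,Q)+\sqrt{n/d}\big).
\]
\end{theorem}

For a test that is not invariant, the theorem applies to its rejection
probability averaged over rotations.

Tree moments can be computed recursively. Define the multilinear maps
\[
M_{P,w}(a_1,\ldots,a_j)=E_P\Big[I(W_i=w)X_i\prod_{c=1}^ja_c'X_i\Big],\qquad j\ge0.
\]
Write $T=[w;T_1,\ldots,T_j]$ for the rooted tree whose root has label $w$ and
subtrees $T_1,\ldots,T_j$, and let
\begin{equation}\label{rec}
v_T(P)=M_{P,w}(v_{T_1}(P),\ldots,v_{T_j}(P)).
\end{equation}
Then $v_T'v_{T'}$ is the moment of the tree formed by joining the roots of $T$
and $T'$. Let $\mathcal R$ be the set of rooted trees with at most $L$ vertices.
Its cardinality $r$ depends only on $\varepsilon$ and $|\W|$.

\begin{corollary}\label{index}
Under Assumptions \ref{a1} and \ref{a2}, let $V$ be the span of
$\{v_T(P):T\in\mathcal R\}$. Then $\dim V\le r$, and
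$|E_P\phi-E_{P^V}\phi|\le C\sqrt{n/d}$ for every invariant test $\phi$.
\end{corollary}

The distribution $P^V$ satisfies (\ref{null}) exactly when
$E_P(m(W_i,\theta)|\pr_VX_i)\ge0$. A violation that disappears after conditioning
on these indices is therefore invisible to valid invariant tests, however large it
is.

\section{Inference}\label{inference}

Let $\mathcal N_\theta$ be the set of distributions in $\mathcal P_B$ that satisfy
(\ref{null}), which I take to be nonempty. A test has level $\alpha$ if its
rejection probability is at most $\alpha$ throughout $\mathcal N_\theta$. Write
$\rho_n(P,\theta)=\inf_{Q\in\mathcal N_\theta}\rho_n(P,Q)$.

Split the sample into $L$ blocks of size $\lfloor n/L\rfloor$. Assign each vertex
of $T$ to its own block, and let $\hat\tau_T$ be the average of the product that
defines $\tau_T$ over all choices of one observation per vertex. The sample
version of (\ref{rec}) computes $\hat\tau_T$ in $O(nd)$ operations.

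\begin{lemma}\label{var}
There is a constant $C_0$ such that, for $L\le n\le d$ and $P\in\mathcal P_B$,
\[
E_P\max_{|T|\le L}n\lambda^{|T|-1}(\hat\tau_T-\tau_T(P))^2\le C_0.
\]
\end{lemma}

The \emph{tree test} rejects $\theta$ when
\[
S_n(\theta)=\inf_{Q\in\mathcal N_\theta}\max_{|T|\le L}
\sqrt{n\lambda^{|T|-1}}\,|\hat\tau_T-\tau_T(Q)|
\]
exceeds $c_\alpha=\sqrt{C_0/\alpha}$. Inverting it gives a confidence region that
covers each point of the identified set.

\begin{theorem}\label{opt}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and that $n\ge L$.
\begin{itemize}
\item[i.)] The tree test has level $\alpha$. If $\rho_n(P,\theta)>c_\alpha$, its
power at $P$ is at least $1-C_0/(\rho_n(P,\theta)-c_\alpha)^2$.
\item[ii.)] Every invariant level $\alpha$ test has power at most
$\alpha+C(\rho_n(P,\theta)+\sqrt{n/d})$ at $P$.
\item[iii.)] For each $\zeta>0$ there are integers $A$ and $n_0$, depending only
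on $(\zeta,\alpha,\varepsilon,B,|\W|)$, with the following property. If $n\ge n_0$
and some invariant level $\alpha$ test based on $n$ observations has power at
least $\alpha+\zeta$ at $P$, then the tree test based on $An$ observations, with
the same $L$, has power at least $1-\zeta$ at $P$.
\end{itemize}
\end{theorem}

Part (iii) is the sense in which the test is instance optimal. It holds for each
$P$ separately, so it does not require the choice of a class of alternatives or of
a distance from the null.

The tree test does not find a subpopulation on which the inequality fails. The
next result shows that this could not be done.

\begin{proposition}\label{nolearn}
Under Assumptions \ref{a1} and \ref{a2}, let $m$ be scalar with $|m|\le1$. Let
$\hat g:\Sp\to[0,1]$ be computed from the sample, with $\hat g(x)$ unchanged when
the same orthogonal matrix is applied to $x$ and to every $X_i$. Then
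\[
E_P\Big|\int m\hat g\,dP-\int m\,dP\int\hat g\,d\sigma\Big|\le C(n/d)^{1/4}.
\]
\end{proposition}

\section{Effective Conditioning Variables}\label{effsec}

The distance $\rho_n(P,\theta)$ is hard to evaluate directly, since tree moments
are nonlinear in $Q$. This section replaces it with the value of a convex problem.
Suppose that $d\ge r$, and write
\[
\sum_{T\in\mathcal R}\lambda^{|T|}v_T(P)v_T(P)'=\sum_{j=1}^rs_j^2e_je_j',
\]
with $e_1,\ldots,e_r$ orthonormal and $s_1\ge\cdots\ge s_r\ge0$. I call
$Z=(e_1'X_i,\ldots,e_r'X_i)$ the \emph{effective conditioning variables}. For a
multi-index $\gamma$, let $Z^\gamma=\prod_jZ_j^{\gamma_j}$ and
$s^\gamma=\prod_js_j^{\gamma_j}$, with $0^0=1$. Define
\[
D_n(P,\theta)=\inf_{Q\in\mathcal N_\theta}\ \max_{w\in\W,\,|\gamma|\le L}
\sqrt n\,s^\gamma\,\big|(E_P-E_Q)I(W_i=w)Z^\gamma\big|.
\]
The vectors $e_j$ and the factors $s_j$ are those of $P$, so the expression inside
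the absolute value is affine in $Q$.

\begin{theorem}\label{effective}
Under Assumptions \ref{a1} and \ref{a2}, with $d\ge r$,
\[
\rho_n(P,\theta)\le C\big(D_n(P,\theta)+\sqrt{n/d}\big)
\quad\text{and}\quad
D_n(P,\theta)\le C\big(\rho_n(P,\theta)+\sqrt{n/d}\big).
\]
\end{theorem}

Thus the instrument $Z^\gamma$ is available with an effective sample size of
$ns^{2\gamma}$. A direction with a main effect of constant size has $s_j$ of order
$\sqrt{n/d}$. A direction that enters only through an interaction is discounted
more. For example, let $W_i$ be binary, let $X_i$ be uniform, and let
$P(W_i=1|X_i=x)=1/2+\operatorname{sgn}(x_1)/8+\operatorname{sgn}(x_1x_2)/8$. Then
$s_1$ is of order $\sqrt{n/d}$ and $s_2$ is of order $n/d$.

Theorem \ref{effective} determines which parameter values can be excluded in the
limit. Let
\[
\Lambda_\theta=\Big\{\pi\in[1/B,B]^{\W}:\sum_w\pi_wm(w,\theta)\ge0\Big\}.
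\]

\begin{corollary}\label{limit}
Let Assumptions \ref{a1} and \ref{a2} hold along a sequence $P_n$. Suppose that,
for each $|\gamma|\le L$, $\sqrt n s^\gamma$ tends to zero or to infinity, and let
$\Gamma$ be the set of $\gamma$ for which it tends to infinity. Suppose that
$(E_{P_n}I(W_i=w)Z^\gamma)_{w\in\W,\gamma\in\Gamma}$ converges to $\mu$. With
$G\sim N(0,I_r)$, let
\[
\mathcal M_\theta=\Big\{\big(E\pi_w(G)G^\gamma/|\W|\big)_{w\in\W,\gamma\in\Gamma}:\
\pi:\R^r\to\Lambda_\theta\text{ measurable}\Big\}.
\]
If $\mu\notin\mathcal M_\theta$, the tree test rejects $\theta$ with probability
tending to one. If $\mu$ is in the interior of $\mathcal M_\theta$, every sequence
of invariant level $\alpha$ tests has power at most $\alpha+o(1)$.
\end{corollary}

Every sequence $P_n$ has a subsequence along which all of these quantities have
limits, possibly infinite. The corollary leaves out only the threshold cases, in
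which some $\sqrt ns^\gamma$ has a finite positive limit or $\mu$ is on the
boundary of $\mathcal M_\theta$.

\section{Local Alternatives}\label{local}

Consider the intersection bound $\theta\le E(W_i|X_i)$, where $W_i\in\{0,1\}$,
$m(W_i,\theta)=W_i-\theta$ and $\theta\in(0,1)$. The symmetry in the next
assumption leaves a single effective conditioning variable, which gives a closed
form.

\begin{assumption}\label{a3}
Under $P_n$, $X_i\sim\sigma$ and $E(W_i|X_i=x)=\theta+\delta_nf_n(x)$ is bounded
away from zero and one, uniformly in $x$ and $n$. Here $0<\delta_n\le1$,
$|f_n|\le1$, and the following hold for unit vectors $\beta=\beta_n$.
\begin{itemize}
\item[i.)] $f_n((2\beta\beta'-I)x)=f_n(x)$.
\item[ii.)] $\int f_n(x)(\beta'x)^jd\sigma\to a_j$ for each $j$, and $a_1\ne0$.
\item[iii.)] For some $k\ge1$, the matrix $(a_{i+j})_{0\le i,j\le k-1}$ is positive
definite and the matrix $(a_{i+j})_{0\le i,j\le k}$ has a negative eigenvalue.
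\end{itemize}
\end{assumption}

Part (i) allows any dependence on the other $d-1$ directions that is even in them
jointly. Part (iii) says that $k$ is the smallest degree of a polynomial in
$\beta'x$ whose square reveals the violation.

\begin{theorem}\label{localthm}
Under Assumptions \ref{a2} and \ref{a3}, the following holds for every
sufficiently large fixed $B$. If $\delta_n\sqrt n/d^{k/(2k+1)}\to\infty$, the power
of the tree test tends to one. If $\delta_n\sqrt n/d^{k/(2k+1)}\to0$, every
sequence of invariant level $\alpha$ tests has power at most $\alpha+o(1)$.
\end{theorem}

As in \citet{armstrong}, the shape of the conditional mean sets the exponent in the
rate. Taking $\delta_n=1$ covers fixed alternatives, for which the critical
dimension is $n^{1+1/(2k)}$.

For an example, let
\[
E(W_i|X_i=x)=0.1+0.8\,I(\beta'x+x'Hx>0),
\]
where $H$ is symmetric, $H\beta=0$, $\operatorname{tr}H=0$,
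$\operatorname{tr}H^2=1/2$ and the operator norm of $H$ tends to zero. This
function is discontinuous and depends on a growing number of directions. The sharp
upper bound on $\theta$ is $0.1$. Since $\beta'X_i$ and $X_i'HX_i$ converge to
independent standard normals, $a_j=E(0.1+0.8\Phi(G)-\theta)G^j$, where $G$ is
standard normal with cdf $\Phi$. The matrix of order $k$ is positive definite
exactly when $\theta$ is less than
\[
\bar\theta_k=\min_{\deg q\le k}\frac{E(0.1+0.8\Phi(G))q(G)^2}{Eq(G)^2},
\]
which is the upper bound on a minimum studied by \citet{lasserre}. A calculation in
the Hermite basis gives
\[
\bar\theta_0=0.5,\qquad
\bar\theta_1=0.5-\frac{0.4}{\sqrt\pi}\approx0.274,\qquad
\bar\theta_2=0.5-\frac{0.4}{\sqrt\pi}\sqrt{\frac{17}{8}}\approx0.171.
\]
For $B$ large, the critical dimension for excluding a given
$\theta\in(\bar\theta_1,\bar\theta_0)$ is $n^{3/2}$. For
$\theta\in(\bar\theta_2,\bar\theta_1)$ it is $n^{5/4}$.

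\section{Discussion}\label{discussion}

Theorems \ref{main} and \ref{opt} do not use the form of (\ref{null}). The proof of
Theorem \ref{opt} applies with any subset of $\mathcal P_B$ as the null, including
conditional moment equalities and restrictions on functional form.

Invariance is a substantive restriction. If the conditional mean depends on a few
coordinates of $X_i$, a test that searches over coordinates can do far better than
the bounds above. The bounds then describe its power on average over rotations of
the coordinate system. The geometric condition in Assumption \ref{a1} is also
restrictive. It covers covariates that can be brought to this form by a known
transformation, but it excludes discrete designs and general unknown correlation.
With a continuous outcome, or an outcome that depends on $\|X_i\|$, the tree
moments would be functions, and the argument would have to change. The proofs also
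need $d/n$ to grow polynomially, since the number of steps in the expansion is of
order $1/\varepsilon$.

The critical value is conservative, and the constants grow quickly as
$\varepsilon$ decreases. The results determine sample sizes up to constants. They
do not provide asymptotically exact critical values or an efficient algorithm for
the infimum in $S_n(\theta)$.

\section{Conclusion}\label{conclusion}

With a finite outcome, spherical covariates of dimension at least
$n^{1+\varepsilon}$ and a density bounded above and below, finitely many tree
moments control the power of every invariant test. A single test based on them is
optimal at each alternative, up to a constant factor in the sample size. The curse
of dimensionality then takes a definite form. The researcher can condition on a
bounded number of linear indices, and can use only those polynomials in the indices
whose effective sample size is large.

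\section*{Appendix}

The proofs follow the order of the sections. For functions of $k$ observations,
$\|\cdot\|$ is the norm of $L^2(\nu^k)$. For tensors it is the Euclidean norm.
Constants may also depend on degrees and on tree sizes, which are bounded in terms
of $L$ wherever they are used.

I use the following standard facts about the space $\mathcal H_j$ of spherical
harmonics of degree $j$ \citep[see][Chapter 1, for background]{daixu}.
\begin{itemize}
\item[(F1)] The $\mathcal H_j$ are mutually orthogonal, span $L^2(\sigma)$ and are
irreducible under the orthogonal group, and $\dim\mathcal H_j\ge\binom{d+j-2}{j}$.
\item[(F2)] Each $F\in\mathcal H_j$ is $\langle A,x^{\otimes j}\rangle$ for a unique
symmetric traceless tensor $A$, and
$\|F\|^2=\|A\|^2j!\,d^j/\prod_{i<j}(d+2i)$.
\item[(F3)] On $\Sp$, the traceless part of $x^{\otimes j}$ is a linear combination
of the symmetrizations of $x^{\otimes(j-2i)}\otimes I^{\otimes i}$, with
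coefficients bounded in $d$.
\item[(F4)] For $2\le p<\infty$, the $L^p(\sigma)$ norm of a homogeneous polynomial
of degree $j$ is at most $C_{j,p}$ times its $L^2(\sigma)$ norm.
\end{itemize}
Fact (F4) follows from Gaussian hypercontractivity in polar coordinates. It gives
\begin{equation}\label{Mbound}
\|M_{P,w}(a_1,\ldots,a_j)\|\le C\prod_c\|a_c\|\qquad\text{for }P\in\mathcal P_{2B}.
\end{equation}
Hence each $v_T$ and each $\tau_T$ is bounded.

\subsection*{Tree Moments and the Power of Invariant Tests}

Theorem \ref{main} is trivial if $\lambda$ exceeds a fixed positive constant. In
Lemmas \ref{subspace} to \ref{cumulant} I therefore assume that $\lambda$ is small.
Since $d\ge1/\lambda$, $d$ is then large.

The first two lemmas reduce the problem to smooth densities.

\begin{lemma}\label{subspace}
Let $F\in L^2(\sigma)$ be orthogonal to the polynomials of degree at most $K$.
\begin{itemize}
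\item[i.)] If $V$ is a uniformly distributed subspace of dimension $N\le d-1$, then
\[
E\|\A_VF\|^2\le\|F\|^2\prod_{i=0}^K\frac{N+i}{d-1+i}.
\]
\item[ii.)] If $V$ is spanned by at most $n$ independent vectors whose densities
with respect to $\sigma$ are at most $2B$, then
$E\|\A_VF\|^2\le C\lambda^{(K+1)/2}\|F\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The operator $\A_V$ is an orthogonal projection that preserves each
$\mathcal H_j$. In part (i), its expectation commutes with rotations. It therefore
acts on $\mathcal H_j$ as the scalar $\dim(\A_V\mathcal H_j)/\dim\mathcal H_j$. An
element of $\A_V\mathcal H_j$ is, on $\Sp$, a polynomial of degree at most $j$ in
$\pr_Vx$. It is determined by its terms of degree $j$, because $\mathcal H_j$ is
orthogonal to polynomials of lower degree. The scalar is thus at most
\[
\binom{N+j-1}{j}\Big/\binom{d+j-2}{j}=\prod_{i<j}\frac{N+i}{d-1+i}.
\]
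This is nonincreasing in $j$, and part (i) follows.

For part (ii), generate the vectors by rejection sampling from iid draws from
$\sigma$, with overall acceptance probability $1/(2B)$. Let
$N=\lceil\sqrt{nd}\rceil$, so that $N\ge4Bn$ and $N\ge\lambda^{-1/2}$. By a binomial
tail bound, the first $N$ draws suffice except with probability $e^{-cN}$. When
they suffice, $V$ is contained in their span $V'$, and
$\|\A_VF\|\le\|\A_{V'}F\|$. Apply part (i) to $V'$, using $N/d\le2\sqrt\lambda$ and
$e^{-cN}\le C\lambda^{(K+1)/2}$.
\end{proof}

\begin{lemma}\label{smooth}
For each $P\in\mathcal P_B$ there is $\tilde P\in\mathcal P_{2B}$ whose density is
smooth with gradient bounded by $C$, such that $\rho_n(P,\tilde P)=0$ and
$|E_P\phi-E_{\tilde P}\phi|\le C\sqrt\lambda$ for every invariant test $\phi$.
\end{lemma}

\begin{proof}
Let $h$ be the density of $P$ and let $K=4L$. The heat semigroup $H_s$ on $\Sp$
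multiplies $\mathcal H_j$ by $e^{-s\mu_j}$, where $\mu_j=j(j+d-2)/d$. Set
\[
\tilde h=H_sh+\sum_{i=1}^{K+1}c_iH_ih,\qquad\text{where}\quad
\sum_{i=1}^{K+1}c_ie^{-i\mu_j}=1-e^{-s\mu_j}\quad(0\le j\le K).
\]
The nodes $e^{-\mu_j}$ of this Vandermonde system are separated from each other and
from zero, uniformly in $d$. Hence $|c_i|\le Cs$, and a small constant $s$ gives
$1/(2B)\le\tilde h\le2B$. On a manifold with nonnegative Ricci curvature,
$2s\|\nabla H_sh\|_\infty^2\le\|h\|_\infty^2$ \citep[Section 4.7]{bgl}. This bounds
the gradient of $\tilde h$.

By construction, $h(w,\cdot)$ and $\tilde h(w,\cdot)$ have the same moments up to
degree $K$. So $\tilde h$ is a density, and the tree moments with $|T|\le L$ are
unchanged.

Now change the distribution of the observations from $P$ to $\tilde P$ one at a
time. Hold the other $n-1$ observations fixed, and let $V$ be the span of their
covariates. As a function of the remaining observation, $\phi$ is unchanged by
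$\A_V$. Each replacement therefore changes the rejection probability by at most
$E\|\A_V(h-\tilde h)\|$. By Lemma \ref{subspace}(ii) and (\ref{L}), the total change
is at most $Cn\lambda^{(K+1)/4}\le C\lambda$.
\end{proof}

The next step is the expansion. Let $\Pi$ average a function of $k$ observations
over the simultaneous action of $SO(d)$ on $x_1,\ldots,x_k$. For a function $h$ of
one observation, let $\kappa_k(h)(\xi_1,\ldots,\xi_k)$ be the joint cumulant of the
$k$ random variables $h(w_a,Ox_a)$, where $O$ is uniform on $SO(d)$.

For $p<q$, let $E_{pq}$ be the antisymmetric matrix with entries $1$ at $(p,q)$ and
$-1$ at $(q,p)$, and zeros elsewhere. Let $\partial_{pq}$ be the derivative along
the simultaneous rotation of all arguments generated by $E_{pq}$. The operator
$\Cas=-\sum_{p<q}\partial_{pq}^2$ is the Casimir operator. On the irreducible
representation of $SO(d)$ with highest weight $(l_i)$ it equals
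$\sum_il_i(l_i+d-2i)$ \citep[see][]{gw}. It thus vanishes on invariant functions and
is at least $d-1$ on their orthogonal complement. Let $\Cas^{-1}$ be its inverse on
this complement, extended by zero. This operator integrates rotated copies of a
function against the Green's function of $SO(d)$, so it preserves smoothness. For
smooth $h$ and a smooth function $F$ of $k$ observations, define a function of
$k+1$ observations by
\[
\K_hF=\sum_{p<q}(\partial_{pq}\Cas^{-1}F)\otimes\partial_{pq}h.
\]
Let $\Sym F$ be the sum of $F$ over all permutations of its arguments.

\begin{lemma}\label{expansion}
\begin{itemize}
\item[i.)] For all smooth functions $h$ and $\Delta$ of one observation,
\[
\frac{d}{dt}\kappa_k(h+t\Delta)\Big|_{t=0}=\Sym\Pi\K_h^{k-1}\Delta.
\]
\item[ii.)] Let $h_0$ and $h_1$ be smooth densities with values in $[1/(2B),2B]$
and gradients bounded by $C$. Let $h_t=(1-t)h_0+th_1$. For every invariant test
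$\phi$ and $t\in[0,1]$,
\[
\Big|\frac{d}{dt}\int\phi\,h_t^{\otimes n}d\nu^n\Big|
\le C\sum_{k=1}^Ln^{k/2}\Big\|\frac{d}{dt}\kappa_k(h_t)\Big\|+C\sqrt\lambda.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For a function $F$ of $k$ observations, define
\[
[F]=\sum_{i_1,\ldots,i_k\text{ distinct}}F(\xi_{i_1},\ldots,\xi_{i_k})
\prod_{l\notin\{i_1,\ldots,i_k\}}h(\xi_l),
\]
where indices range over $\{1,\ldots,n\}$ and $[F]=0$ if $k>n$. The product rule
gives $\partial_{pq}[\Psi]=[\partial_{pq}\Psi]+[\Psi\otimes\partial_{pq}h]$, and
$\Pi$ annihilates the left side. Take $\Psi=\partial_{pq}\Cas^{-1}F$ and sum over
$p<q$. Since $\Cas\Cas^{-1}F=F-\Pi F$,
\begin{equation}\label{ibp}
\Pi[F]=\Pi[\Pi F]+\Pi[\K_hF].
\end{equation}

For part (i), let $b_n=\Pi h^{\otimes n}$, with $b_0=1$, and let a dot denote the
derivative in the direction $\Delta$. Then $\dot b_n=\Pi[\Delta]$. Put
$\Theta_k=\Sym\Pi\K_h^{k-1}\Delta$. Iterating (\ref{ibp}) $n$ times, and using the
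invariance of $\Theta_k$, gives
\[
\dot b_n=\sum_{\emptyset\ne J\subseteq\{1,\ldots,n\}}
\Theta_{|J|}(\xi_J)\,b_{n-|J|}(\xi_{J^c}).
\]
This identity holds for every $n\ge1$. Differentiating the formula for moments in
terms of cumulants gives the same identities with $\dot\kappa_k$ in place of
$\Theta_k$. Induction on $n$ shows that $\Theta_k=\dot\kappa_k$.

For part (ii), take $h=h_t$ and $\Delta=h_1-h_0$. The derivative in question is
$\int\phi[\Delta]d\nu^n$. Since $\phi$ is invariant, $L$ applications of
(\ref{ibp}) give
\begin{equation}\label{series}
\int\phi[\Delta]d\nu^n=\sum_{k=1}^L\frac1{k!}\int\phi[\Theta_k]d\nu^n
+\int\phi[\K_h^L\Delta]d\nu^n.
\end{equation}

Call $F$ degenerate if its integral with respect to $\nu$ in each single argument
is zero. Rotations preserve degeneracy, and hence so do $\Pi$, $\partial_{pq}$ and
$\Cas^{-1}$. Both $\Delta$ and $\partial_{pq}h$ integrate to zero. All the kernels
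in (\ref{series}) are therefore degenerate. For degenerate $F$, the ratio
$[F]/h^{\otimes n}$ is a sum of terms $F/h^{\otimes k}$, and terms with different
index sets are orthogonal under the density $h^{\otimes n}$. Thus
\begin{equation}\label{ustat}
\int|[F]|\,d\nu^n\le\big(k!\,n^k(2B)^k\big)^{1/2}\|F\|.
\end{equation}
This bounds the first $L$ terms of (\ref{series}) as required.

For the last term, let $A=\sum_{p<q}a_{pq}E_{pq}$. Then
\[
\Big\|\sum_{p<q}a_{pq}\partial_{pq}h\Big\|^2
\le\|\nabla h\|_\infty^2\int\|Ax\|^2d\sigma\le C\sum_{p<q}a_{pq}^2.
\]
Apply this with $a_{pq}=\partial_{pq}\Cas^{-1}F$ and integrate over the arguments of
$F$. This gives
\[
\|\K_hF\|^2\le C\sum_{p<q}\|\partial_{pq}\Cas^{-1}F\|^2
=C\langle F,\Cas^{-1}F\rangle\le\frac{C}{d-1}\|F\|^2.
\]
By (\ref{ustat}) and (\ref{L}), the last term of (\ref{series}) is at most
$Cn^{(L+1)/2}d^{-L/2}\le C\sqrt\lambda$ in absolute value.
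\end{proof}

The next lemma shows that the leading part of each cumulant depends only on tree
moments.

\begin{lemma}\label{cumulant}
If $P,Q\in\mathcal P_{2B}$ have densities $h_P$ and $h_Q$, then, for $k\le L$,
\[
\|\kappa_k(h_P)-\kappa_k(h_Q)\|\le
Cd^{-(k-1)/2}\max_{|T|\le k}|\tau_T(P)-\tau_T(Q)|+Cd^{-k/2}.
\]
\end{lemma}

\begin{proof}
For $k=1$, $\kappa_1(h_P)(w,x)=|\W|P(W_i=w)$ and the claim is immediate. Let
$k\ge2$, and let $h$ be either density.

\emph{Step 1: removing high degrees.} Write $h=h^-+h^+$, where $h^-$ collects the
harmonics of degree at most $2k$. By (F4), $h^-$ is bounded in $L^4$. By
multilinearity, $\kappa_k(h)-\kappa_k(h^-)$ is a sum of $k$ joint cumulants. In each,
one argument is $h^+$ and the others are $h$ or $h^-$. Fix the labels and expand
such a cumulant into products of moments. The factors of a product depend on
disjoint sets of observations, so its norm is the product of their norms, and each
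of these is bounded.

The factor that contains $h^+$ has the form
$\Pi(h^+\otimes F_2\otimes\cdots\otimes F_l)$ with $l\le k$. Let $V$ be the span of
$x_2,\ldots,x_l$. An invariant function is a function of $\pr_Vx_1$ and
$x_2,\ldots,x_l$. The squared norm of this factor is therefore at most
\[
E\Big[\|\A_Vh^+\|^2\prod_{a=2}^lF_a(x_a)^2\Big]
\le C\big(E\|\A_Vh^+\|^2\big)^{1/2}\le Cd^{-k},
\]
where $x_2,\ldots,x_l$ are iid from $\sigma$. The first inequality uses
Cauchy-Schwarz and $\|\A_Vh^+\|\le C$. The second is Lemma \ref{subspace}(i). Hence
$\|\kappa_k(h)-\kappa_k(h^-)\|\le Cd^{-k/2}$.

\emph{Step 2: passing to tensors.} Lemma \ref{expansion}(i), with both functions
equal to $h^-$, gives
\[
k\,\kappa_k(h^-)=\Sym\Pi\K_{h^-}^{k-1}h^-.
\]
Fix labels $w_1,\ldots,w_k$ and degrees $j_1,\ldots,j_k\le2k$. Let $A_a$ be the
tensor of the degree $j_a$ component of $h(w_a,\cdot)$. By (F2), $\|A_a\|\le C$, and
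we can identify $\bigotimes_a\mathcal H_{j_a}$ with a space of tensors. This
identification commutes with rotations and changes norms by bounded factors.

For two slots $i,j$ of a tensor, let $\mathsf s_{ij}$ exchange them. Let
$\mathsf e_{ij}$ contract them and put a copy of the identity matrix in their place.
Direct calculation gives
\[
\sum_{p<q}E_{pq}^2=-(d-1)I,\qquad\sum_{p<q}E_{pq}\otimes E_{pq}=\mathsf e-\mathsf s.
\]
On tensors with $N$ slots it follows that
\[
\Cas=N(d-1)-2\sum_{i<j}(\mathsf e_{ij}-\mathsf s_{ij}).
\]
The application of $\K_{h^-}$ that adds $A_a$ maps a tensor $F$ to
\begin{equation}\label{add}
\sum_{i\text{ slot of }F}\ \sum_{j\text{ slot of }A_a}
(\mathsf e_{ij}-\mathsf s_{ij})(\Cas^{-1}F\otimes A_a).
\end{equation}
Adding an invariant tensor to $\Cas^{-1}F$ does not change (\ref{add}), since
$\partial_{pq}$ annihilates invariants.

\emph{Step 3: diagrams.} A \emph{diagram with $e$ contractions} is formed from
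$A_1\otimes\cd\otimes A_a$ by contracting $e$ disjoint pairs of slots, taking
the tensor product with $e$ identity matrices, and permuting slots. I regard it as a
formal pattern together with the tensor it defines. A contraction within one $A_b$
gives zero. Otherwise, merge the $A_b$ one at a time and apply Cauchy-Schwarz. This
shows that the diagram has norm at most $Cd^{e/2}$. Call a diagram with $N$ slots
\emph{complete} if $N=2e$. Complete diagrams are invariant.

The operator $\mathsf s_{ij}$ maps a diagram to one with the same $e$. If $i$ and
$j$ are the two slots of one identity matrix, $\mathsf e_{ij}$ multiplies the diagram
by $d$. If both are uncontracted slots of the $A_b$, it gives a diagram with $e+1$
contractions. In the other cases it gives a diagram with $e$ contractions. So for a
diagram $F$,
\[
\Cas F=d(N-2e)F+RF,
\]
where $RF$ is a combination of diagrams with at most $e+1$ contractions, whose
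coefficients have bounded absolute sum. If $F$ is incomplete, rewrite this as
$F=(\Cas F-RF)/(d(N-2e))$. Repeat with the incomplete diagrams in $RF$, and so on.
For large $d$, this gives convergent series
\[
F=\Cas\sum_{l\ge0}\Psi_l+\sum_{l\ge1}F_l.
\]
Here $\Psi_l$ and $F_l$ are combinations of diagrams with at most $e+l$ contractions,
and those in $F_l$ are complete. The absolute sums of their coefficients are at most
$(C/d)^{l+1}$ and $(C/d)^l$ respectively, and $\Psi_0$ is a multiple of $F$. The range
of $\Cas$ is orthogonal to the invariants. Hence $\Pi F=\sum_lF_l$, and $\Cas^{-1}F$
equals $\sum_l\Psi_l$ up to an invariant. If $F$ is complete, $\Pi F=F$ and
$\Cas^{-1}F=0$.

In (\ref{add}), the slot $j$ belongs to the new tensor. The operators there thus
produce no factor of $d$ and add at most one contraction. Such a contraction joins the
new tensor to an earlier one.

Starting from $A_1$, apply (\ref{add}) $k-1$ times and then apply $\Pi$. Group the
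terms by the total number $l\ge0$ of uses of $R$. Group $l$ is a combination of
complete diagrams with at most $k-1+l$ contractions. Its coefficients do not depend on
$h$, and their absolute sum is at most $(C/d)^{k-1+l}$. The groups with $l\ge1$
therefore have total norm at most
\[
C\sum_{l\ge1}(C/\sqrt d)^{k-1+l}\le Cd^{-k/2}.
\]
The terms with $l=0$ and at most $k-2$ contractions have total norm at most
$Cd^{-(k-1)}d^{(k-2)/2}=Cd^{-k/2}$.

In each remaining term, every $A_a$ with $a\ge2$ was contracted with exactly one
earlier tensor, and no slots of the $A_a$ are left. The contractions thus form a tree
on $\{1,\ldots,k\}$. The term is the scalar obtained by contracting
$A_1,\ldots,A_k$ along this tree, times a tensor of norm at most $Cd^{-(k-1)/2}$ that
does not depend on $h$.

\emph{Step 4: tree moments.} By (F2) and (F3), $A_a$ is a linear combination of the
symmetrizations of
\[
E\big[I(W_i=w_a)X_i^{\otimes(j_a-2l)}\big]\otimes I^{\otimes l},
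\]
with bounded coefficients that do not depend on $h$. Substitute this in a contraction
along a tree. An identity matrix at a vertex detaches two edges from that vertex and
joins them into one. This operation creates no cycle. Each resulting term is therefore
the contraction of moment tensors along a forest on the same $k$ vertices, which is a
product of tree moments with at most $k$ vertices. Tree moments are bounded. So the
scalars of Step 3 for $P$ and for $Q$ differ by at most
$C\max_{|T|\le k}|\tau_T(P)-\tau_T(Q)|$, and the lemma follows.
\end{proof}

It remains to construct a path along which the tree moments change little. Fix
$P\in\mathcal P_{2B}$ and suppose that $d\ge r$. Let
$u_T(Q)=\lambda^{|T|/2}v_T(Q)$ and $u_T=u_T(P)$, and let $U$ be the $d\times r$ matrix
with columns $u_T$, $T\in\mathcal R$. The recursion (\ref{rec}) becomes
\[
u_T=\sqrt\lambda M_{P,w}(u_{T_1},\ldots,u_{T_j}).
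\]
Let $\eta>0$ satisfy $\sqrt{\lambda/d}\le\eta^2\le C$. By (\ref{L}),
\begin{equation}\label{big}
\lambda^{(L+1)/2}\le\eta^2,\qquad\text{so}\qquad
\|u_T(Q)\|=O(\eta^2)\ \text{ if }|T|>L\text{ and }Q\in\mathcal P_{2B}.
\end{equation}

Call a vector $y$ \emph{small} if $\|y\|=O(\eta)$ and $\|U'y\|=O(\eta^2)$. Any vector
of norm $O(\eta^2)$ is small. The inner product of a small vector with another small
vector is $O(\eta^2)$. By (\ref{big}), so is its inner product with any $u_T$.

Say that $Q\in\mathcal P_{2B}$ is \emph{aligned} with $P$ if
\[
\sqrt\lambda M_{Q,w}(a_1,\ldots,a_j)-u_T
\]
is small whenever $T=[w;T_1,\ldots,T_j]$ and each $a_c-u_{T_c}$ is small. The implied
constants in this conclusion may depend on $T$ and on the constants in the hypothesis.
A mixture of aligned distributions is aligned, because $M_{Q,w}$ is linear in $Q$.

\begin{lemma}\label{align}
\begin{itemize}
\item[i.)] Suppose that there are vectors $\bar u_T$, indexed by all rooted trees, such
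that $\bar u_T-u_T$ and
$\sqrt\lambda M_{Q,w}(\bar u_{T_1},\ldots,\bar u_{T_j})-u_T$ are small for each
$T=[w;T_1,\ldots,T_j]$. Then $Q$ is aligned with $P$. In particular, $P$ is aligned
with itself.
\item[ii.)] If $Q$ is aligned with $P$, then
$\sqrt{n\lambda^{|T|-1}}|\tau_T(P)-\tau_T(Q)|=O(\sqrt d\,\eta^2)$ for $2\le|T|\le L$.
\item[iii.)] For any $Q\in\mathcal P_{2B}$, some rotation of $Q$ is aligned with $P$
when $\eta^2=(\rho_n(P,Q)+\sqrt\lambda)/\sqrt d$.
\end{itemize}
\end{lemma}

\begin{proof}
For part (i), write $a_c=\bar u_{T_c}+y_c$ with $y_c$ small, and expand by
multilinearity. The term with no $y_c$ differs from $u_T$ by a small vector. By
(\ref{Mbound}), terms with two or more $y_c$ have norm $O(\eta^2)$. A term with exactly
one, say
\[
z=\sqrt\lambda M_{Q,w}(y_1,\bar u_{T_2},\ldots,\bar u_{T_j}),
\]
has norm $O(\eta)$. The form $a_0'M_{Q,w}(a_1,\ldots,a_j)$ is symmetric in its $j+1$
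arguments. For $T'\in\mathcal R$ and $T''=[w;T',T_2,\ldots,T_j]$, it follows that
\[
z'\bar u_{T'}
=y_1'\sqrt\lambda M_{Q,w}(\bar u_{T'},\bar u_{T_2},\ldots,\bar u_{T_j})
=y_1'u_{T''}+O(\eta^2)=O(\eta^2).
\]
Hence $z'u_{T'}=O(\eta^2)$, and $z$ is small.

For part (ii), induction on $|T|$ shows that $u_T(Q)-u_T$ is small. If cutting an edge
of $T$ leaves the rooted trees $T_1$ and $T_2$, then
\[
\lambda^{|T|/2}\tau_T(Q)=u_{T_1}(Q)'u_{T_2}(Q)
=\lambda^{|T|/2}\tau_T(P)+O(\eta^2).
\]
Multiply by $\sqrt d$ and use $d\lambda^{|T|}=n\lambda^{|T|-1}$.

For part (iii), note that $\rho_n(P,Q)\le C\sqrt n$, so $\eta$ is in the required range.
Let $\tilde U$ be the analogue of $U$ for $Q$. Put $J=(U'U)^{1/2}$ and
$\tilde J=(\tilde U'\tilde U)^{1/2}$. Each entry of $\tilde J^2-J^2$ has the form
$\lambda^{|T|/2}(\tau_T(Q)-\tau_T(P))$. It is $O(\eta^2)$ by the definition of $\eta$ if
$|T|\le L$, and by (\ref{big}) otherwise. Let $Y=\tilde J-J$. In the operator norm,
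$\|Y\|^2\le\|\tilde J^2-J^2\|$ \citep[Theorem X.1.1]{bhatia}, so $\|Y\|=O(\eta)$.
Therefore
\[
JY+YJ=\tilde J^2-J^2-Y^2=O(\eta^2).
\]
In an eigenbasis of $J$, whose eigenvalues are $s_i\ge0$, this says that
$(s_i+s_j)Y_{ij}=O(\eta^2)$. Thus $s_iY_{ij}=O(\eta^2)$, and $JY=O(\eta^2)$.

By the polar decomposition, $U=FJ$ for a $d\times r$ matrix $F$ with orthonormal columns.
The matrices $\tilde U$ and $F\tilde J$ have the same Gram matrix, so we can rotate $Q$ to
make $\tilde U=F\tilde J$. Then $\tilde U-U=FY$ and $U'(\tilde U-U)=JY$. Hence
$u_T(Q)-u_T$ is small for $T\in\mathcal R$, and it is small for larger trees by
(\ref{big}). Part (i) applies with $\bar u_T=u_T(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{smooth}, we may replace $P$ and $Q$ with distributions in
$\mathcal P_{2B}$ whose densities $h_0$ and $h_1$ are smooth with bounded gradients.
Rotating $Q$ changes neither $\rho_n(P,Q)$ nor $E_Q\phi$. By Lemma \ref{align}(iii), we
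may therefore suppose that $Q$ is aligned with $P$. Then so is $P_t=(1-t)P+tQ$. Lemma
\ref{align}(ii), together with linearity for trees with one vertex, gives
\[
\sup_{0\le t\le1}\rho_n(P,P_t)\le C(\rho_n(P,Q)+\sqrt\lambda).
\]
The function $t\mapsto\kappa_k(h_t)-\kappa_k(h_0)$ is a polynomial of degree at most $k$
with values in $L^2(\nu^k)$. The norm of its derivative on $[0,1]$ is thus bounded by a
constant times its largest norm on $[0,1]$. By Lemma \ref{cumulant},
\begin{align*}
n^{k/2}\Big\|\frac d{dt}\kappa_k(h_t)\Big\|
&\le C\sqrt{n\lambda^{k-1}}\sup_{0\le t'\le1}\max_{|T|\le k}
|\tau_T(P_{t'})-\tau_T(P)|+C\lambda^{k/2}\\
&\le C(\rho_n(P,Q)+\sqrt\lambda).
\end{align*}
Insert this in Lemma \ref{expansion}(ii) and integrate over $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{index}]
For any subspace $V$, any $Q$ and any $a_1,\ldots,a_j\in V$,
\begin{equation}\label{proj}
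M_{Q^V,w}(a_1,\ldots,a_j)=\pr_VM_{Q,w}(a_1,\ldots,a_j),
\end{equation}
because $\A_V$ is self-adjoint and maps $x\prod_ca_c'x$ to $\pr_Vx\prod_ca_c'x$. For the
given $V$, induction yields $v_T(P^V)=v_T(P)$ for $T\in\mathcal R$. The marginal
distribution of $W_i$ is also unchanged, so $\rho_n(P,P^V)=0$. Since
$P^V\in\mathcal P_B$, Theorem \ref{main} applies.
\end{proof}

\subsection*{Inference}

\begin{proof}[Proof of Lemma \ref{var}]
The estimate $\hat\tau_T$ is unbiased. For a nonempty set $J$ of vertices, let $F_J$ be
the conditional expectation of the product defining $\tau_T$ given the observations at
the vertices in $J$. Grouping pairs of terms by the set of vertices at which they share
an observation gives
\[
\operatorname{var}(\hat\tau_T)\le C\sum_Jn^{-|J|}EF_J^2.
\]
Since $n\le d$, it suffices to show that $EF_J^2\le Cd^{|J|-1}$.

For a rooted tree $T$, let $Y_T$ be the conditional expectation, given the observations
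in $J$, of the same product multiplied by the covariate vector at the root. If
$J\cap T$ is empty, $Y_T=v_T$. I claim that otherwise
\begin{equation}\label{claim}
E(a'Y_T)^2\le Cd^{|J\cap T|-1}\qquad\text{for all unit vectors }a.
\end{equation}
Suppose that this holds for the subtrees of $T=[w;T_1,\ldots,T_j]$. Let $(W,X)$ be the
observation at the root, let $l_c=|J\cap T_c|$, and let $F=I(W=w)\prod_cX'Y_{T_c}$. The
$Y_{T_c}$ are independent of each other and of $(W,X)$. Since $\|X\|^2=d$, we have
$E[(X'Y_{T_c})^2|X]\le Cd^{l_c}$ when $l_c\ge1$. Using (F4) for the factors with $l_c=0$,
\begin{equation}\label{prod}
EF^2+E(a'X)^2F^2\le Cd^{\sum_cl_c}.
\end{equation}
If the root is in $J$, then $Y_T=XF$ and (\ref{claim}) follows.

If the root is not in $J$, number the subtrees so that $l_1\ge1$. Let $F_{-1}$ be $F$
without the factor $X'Y_{T_1}$. Then $a'Y_T=y'Y_{T_1}$, where
$y=E_{W,X}[X(a'X)F_{-1}]$ is independent of $Y_{T_1}$. The largest eigenvalue of $EXX'$
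is at most $B$, so $\|y\|^2\le BE_{W,X}(a'X)^2F_{-1}^2$. The induction hypothesis and
(\ref{prod}), applied to $F_{-1}$, give
\[
E(a'Y_T)^2\le Cd^{l_1-1}d^{\sum_{c\ge2}l_c},
\]
which is (\ref{claim}).

Finally, root the original tree at a vertex of $J$. Then $F_J=F$, and (\ref{prod}) gives
the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
By Lemma \ref{var} and the triangle inequality,
$E_P(S_n(\theta)-\rho_n(P,\theta))^2\le C_0$. Markov's inequality gives part (i), for any
sample size between $L$ and $d$. Part (ii) follows from Theorem \ref{main} by taking the
infimum over $Q\in\mathcal N_\theta$.

Under the hypothesis of part (iii), part (ii) gives $\rho_n(P,\theta)\ge\zeta/(2C)$ for
$n$ large. Replacing $n$ by $An$ multiplies every weight by at least $\sqrt A$. Choose $A$
so that $\sqrt A\,\zeta/(2C)\ge c_\alpha+\sqrt{C_0/\zeta}$, and take $n_0$ large enough
that $An\le d$. Part (i) then gives the result.
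\end{proof}

\begin{proof}[Proof of Proposition \ref{nolearn}]
We may assume that $\lambda$ is small. Let $h$ be the density of $P$ and let $V$ be the
span of $X_1,\ldots,X_n$. The hypothesis implies $\A_V\hat g=\hat g$. The quantity inside
the absolute value equals $\int m\hat g(h-\Pi h)d\nu$, so it is bounded by
$\|\A_V(h-\Pi h)\|$. Apply Lemma \ref{subspace}(ii) with $K=0$.
\end{proof}

\subsection*{Effective Conditioning Variables}

A distribution with density $h$ is in $\mathcal N_\theta$ exactly when
$h(\cdot,x)\in\Lambda_\theta$ almost everywhere. The set $\Lambda_\theta$ is closed and
convex. Hence $\mathcal N_\theta$ is closed under rotations and under $Q\mapsto Q^V$.

\begin{proof}[Proof of Theorem \ref{effective}]
Let $D_n(P,Q)$ denote the maximum in the definition of $D_n(P,\theta)$. By the singular
value decomposition of $U$, the vectors $(s_je_j)_{j\le r}$ and
$(u_T)_{T\in\mathcal R}$ are linear combinations of one another with coefficients bounded
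by one. So $D_n(P,Q)$ is within constant factors of
\begin{equation}\label{Du}
\max_{w,\ 0\le j\le L,\ T_1,\ldots,T_j\in\mathcal R}
\sqrt n\,\Big|(E_P-E_Q)I(W_i=w)\prod_{c=1}^ju_{T_c}'X_i\Big|.
\end{equation}

For the second inequality of the theorem, take $Q\in\mathcal N_\theta$ and rotate it as in
Lemma \ref{align}(iii). The terms of (\ref{Du}) with $j=0$ are at most $\rho_n(P,Q)$. For
$j\ge1$, let $T=[w;T_2,\ldots,T_j]$. The corresponding term equals
\[
\sqrt d\,\big|u_{T_1}'\big(\sqrt\lambda M_{Q,w}(u_{T_2},\ldots,u_{T_j})-u_T\big)\big|,
\]
which is $O(\sqrt d\,\eta^2)=O(\rho_n(P,Q)+\sqrt\lambda)$ by alignment. Take the infimum
over $Q$.

For the first inequality, take $Q\in\mathcal N_\theta$ and set
$\eta^2=(D_n(P,Q)+\sqrt\lambda)/\sqrt d$. This is in the required range because
$D_n(P,Q)\le C\sqrt n$. Let $V$ be the span of the $e_j$ with $s_j\ge\eta$, and let
$\bar u_T=\pr_Vu_T$. I verify the conditions of Lemma \ref{align}(i) for $Q^V$.

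The choice of $V$ and (\ref{big}) show that each $\bar u_T-u_T$ is small. Moreover,
\begin{equation}\label{prsmall}
\|U'y\|=O(\eta^2)\quad\text{implies that }\pr_Vy\text{ is small},
\end{equation}
since $\eta\|\pr_Vy\|\le\|U'\pr_Vy\|\le\|U'y\|$. For $T=[w;T_1,\ldots,T_j]$, equation
(\ref{proj}) gives
\[
\sqrt\lambda M_{Q^V,w}(\bar u_{T_1},\ldots,\bar u_{T_j})=\bar u_T+\pr_Vz+\pr_Vy,
\]
where
\[
z=\sqrt\lambda M_{P,w}(\bar u_{T_1},\ldots,\bar u_{T_j})-u_T,\qquad
y=\sqrt\lambda(M_{Q,w}-M_{P,w})(\bar u_{T_1},\ldots,\bar u_{T_j}).
\]
The vector $z$ is small because $P$ is aligned with itself. If $j\ge L$ or some $|T_c|>L$,
then $\|y\|=O(\eta^2)$ by (\ref{Mbound}) and (\ref{big}). Otherwise, each $\bar u_{T_c}$ is
a linear combination of the columns of $U$ with bounded coefficients, and (\ref{Du}) gives
\[
\|U'y\|\le C\sqrt{\lambda/n}\,D_n(P,Q)=O(\eta^2).
\]
By (\ref{prsmall}), $\pr_Vz$ and $\pr_Vy$ are small. Thus $Q^V$ is aligned with $P$.

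Lemma \ref{align}(ii) now bounds the trees with at least two vertices. Those with one
vertex are covered by the terms of $D_n(P,Q)$ with $\gamma=0$. Hence
$\rho_n(P,Q^V)\le C(D_n(P,Q)+\sqrt\lambda)$. Since $Q^V\in\mathcal N_\theta$, the result
follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{limit}]
Define $\mathcal M_{\theta,d}$ in the same way as $\mathcal M_\theta$, but with
$X_i\sim\sigma$, with $Z$ in place of $G$, and with $\pi$ ranging over measurable functions
from $\Sp$ to $\Lambda_\theta$. Both sets are convex, and both are compact by weak
compactness in $L^2$. For a coefficient vector $c$, write
$p_w(z)=\sum_{\gamma\in\Gamma}c_{w,\gamma}z^\gamma$. The support function of
$\mathcal M_{\theta,d}$ at $c$ is
\[
|\W|^{-1}\int\max_{\pi\in\Lambda_\theta}\sum_w\pi_wp_w(Z)\,d\sigma.
\]
Under $\sigma$, $Z$ converges in distribution to $G$ and has bounded moments of every
order. The support functions therefore converge, and
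$\mathcal M_{\theta,d}\to\mathcal M_\theta$ in the Hausdorff metric.

The moment vector of every $Q\in\mathcal N_\theta$ lies in $\mathcal M_{\theta,d}$. If
$\mu\notin\mathcal M_\theta$, it follows that
$D_n(P_n,\theta)\ge c'\min_{\gamma\in\Gamma}\sqrt ns^\gamma\to\infty$ for some $c'>0$.

If $\mu$ is interior to $\mathcal M_\theta$, then by convexity a fixed neighborhood of
$\mu$ eventually lies in $\mathcal M_{\theta,d}$. Some $\pi:\Sp\to\Lambda_\theta$ then
reproduces the moment vector of $P_n$ exactly. Since $0\in\Gamma$, this $\pi$ integrates to
one, so it is the density of some $Q\in\mathcal N_\theta$. Hence
\[
D_n(P_n,\theta)\le C\max_{\gamma\notin\Gamma,\,|\gamma|\le L}\sqrt ns^\gamma\to0.
\]
Both conclusions now follow from Theorems \ref{opt} and \ref{effective}.
\end{proof}

\subsection*{Local Alternatives}

\begin{proof}[Proof of Theorem \ref{localthm}]
Constants in this proof may depend on the quantities in Assumption \ref{a3}. The
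distribution $P_n$ is unchanged by the orthogonal map $2\beta\beta'-I$, so every $v_T$ is a
multiple of $\beta$. The trees with one vertex give
$v_T=\pm\delta_n(a_1+o(1))\beta$. By (\ref{rec}) and (\ref{Mbound}), every $v_T$ is
$O(\delta_n)$. Therefore $s_1$ is of exact order $\delta_n\sqrt\lambda$, $s_j=0$ for
$j\ge2$, and we may take $Z_1=\beta'X_i$. Put
\[
t_n=\sqrt n\,\delta_n^{2k+1}\lambda^k=\big(\delta_n\sqrt n/d^{k/(2k+1)}\big)^{2k+1}.
\]

Suppose that $t_n\to\infty$. Then $2k<L$ by (\ref{L}). By Assumption \ref{a3}, there are a
fixed polynomial $q$ of degree at most $k$ and a constant $c>0$ such that
$E_{P_n}(W_i-\theta)q(Z_1)^2\le-c\delta_n$ for large $n$. The same expectation is
nonnegative under every $Q\in\mathcal N_\theta$. So, for each such $Q$, some moment
$EI(W_i=w)Z_1^j$ with $j\le2k$ differs between $P_n$ and $Q$ by at least a positive
constant times $\delta_n$. Hence $D_n(P_n,\theta)$ is at least a positive constant times
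$t_n$, and the tree test is consistent.

Now suppose that $t_n\to0$. Let $G$ be standard normal, and consider the convex cone of
vectors $(Ef(G)G^j)_{0\le j\le2k-1}$ with $f$ bounded and nonnegative. Its dual cone
consists of the nonnegative polynomials of degree at most $2k-1$. These are sums of
squares of polynomials of degree at most $k-1$. By Assumption \ref{a3}(iii),
$(a_0,\ldots,a_{2k-1})$ has a positive inner product with each nonzero element of the dual
cone. It is therefore interior to the cone. By taking a simplex around it, we see that it
is also interior to the set of such vectors with $0\le f\le\bar f$, for some finite
$\bar f$.

The support function argument in the proof of Corollary \ref{limit} now gives, for large
$n$, functions $f_n^0:\Sp\to[0,\bar f]$ with
\[
\int(f_n^0-f_n)(\beta'x)^jd\sigma=0\qquad(0\le j\le2k-1).
\]
Let $g_n=\theta+\delta_nf_n$, and define $Q_n$ by
\[
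Q_n(W_i=0,dx)=(1-g_n)\,d\sigma,\qquad
Q_n(W_i=1,dx)=\frac{\delta_nf_n^0+\theta(1-g_n)}{1-\theta}\,d\sigma.
\]
The difference $Q_n-P_n$ vanishes at $w=0$. At $w=1$ it has density
$\delta_n(f_n^0-f_n)/(1-\theta)$ with respect to $\sigma$. Thus $Q_n$ is a probability
distribution, and it lies in $\mathcal P_B$ for all sufficiently large fixed $B$. It
satisfies the null, since
\[
(1-\theta)Q_n(W_i=1,dx)-\theta Q_n(W_i=0,dx)=\delta_nf_n^0\,d\sigma\ge0.
\]
The moments $EI(W_i=w)Z_1^j$ under $Q_n$ and $P_n$ agree for $j<2k$, and they differ by
$O(\delta_n)$ for $2k\le j\le L$. Hence $D_n(P_n,\theta)\le Ct_n\to0$, and Theorems
\ref{opt} and \ref{effective} complete the proof.
\end{proof}

\end{document}
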